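# Frequency Domain Majorization of Time Domain Constraints in SISO Design: The Sharp Factor √(n log n)

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much is lost when a peak tolerance on a time response is enforced through bounds on a frequency response. An explicit majorant is given for all responses of order $n$ which obey a magnitude bound. For $n\ge 8$ and rational bounds of order at most $n/2$, its peak is optimal to within an absolute constant. It is shown that if $V$ and $G$ are stable and strictly proper, $V$ has order $n$, $G$ has $q$ right half plane zeros and $|V(j\omega)|\le|G(j\omega)|$, then the ratio of their peak impulse responses is at most $23\sqrt{n+q\log_2 4n}$. For large $n$ this is sharp, up to the constant, for every $q$.

The result is applied to robustly stable loops with uncertain gain and uncertain real left half plane poles and zeros. If the sensitivity is bounded over the gain-phase uncertainty rectangles and the phase uncertainty is at most $\pi$, the peak deviation from the nominal response is overestimated by a factor $O(\sqrt{n\log n})$. In the worst case no frequency-by-frequency specification does better, even one which uses the exact plant templates and the plant order.

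## 1. Introduction

In [P1], Polak and Stimler made worst case design with uncertain poles and zeros tractable by enclosing the loop gain, at each frequency, in a magnitude-phase rectangle. Time domain constraints resisted this treatment. They remarked [P1, Sec. 3.5] that an equivalent frequency domain inequality did not appear to exist, and proposed instead to majorize a Fourier series term by term, warning that the outcome could be very conservative. This leaves open how conservative a frequency domain majorization *has* to be.

The translation of time domain tolerances into frequency domain bounds goes back to Horowitz and Sidi [H1]. At its center is the following question: if $|V(j\omega)|\le|G(j\omega)|$, how large can $v(t)$ be in comparison with $g(t)$? Krishnan and Cruickshanks [K1] compare the energies of $v$ and $g$ when $G$ is minimum phase. Pritchard and Wigdorowitz [P2] derive transient bounds from frequency response regions. For peak values, the standard comparison of peak and RMS gains [B2, Z1], applied to $V/G$ when this quotient is stable, gives a factor linear in the order. For minimum phase $G$, a square root can be obtained by combining [K1] with Nikolskii-type inequalities [B1]. A constant bound on a transfer function leads to logarithmic growth of step responses, as in the classical work of Fejér and Landau (see [T1]). We know of no earlier determination of the sharp factor for general $G$. This is the case needed in design, since the difference of two closed loop responses need not be minimum phase. The answer exceeds $\sqrt n$ by a factor $\sqrt{\log n}$.

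Several of our tools are borrowed. Inversion along $\mathrm{Re}\,s=1/t$ and the counting of level crossings of a rational function come from work on the Kreiss matrix theorem [L1, S1]. Displacing the zeros of an all-pass factor, and the flatness of the response of a high power of such a factor, appear in work on Schäffer's problem [N1, S3]. In both our upper and our lower bound, the logarithm arises from using about $\log n$ scales simultaneously.

In Section 2 we formulate the problem. In Section 3 we construct the majorant and show that it makes essentially full use of a rational magnitude bound. In Section 4 we bound its conservatism, and in Section 5 we give matching examples. Three proofs are placed in appendices.

## Notation

$\mathbb C_+^0$ denotes the open right half plane. A rational function is *stable* if it is proper and its poles have negative real parts.

$\mathcal S$ denotes the set of real, strictly proper rational functions without poles in $\mathbb C_+^0$, and $\mathcal S_n$ the subset of those of order (degree) at most $n$.

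The inverse Laplace transforms of $G,V,\dots$ are $g,v,\dots$, and $\|g\|\triangleq\sup_{t\ge0}|g(t)|$.

$G_o$ is obtained from $G$ by reflecting its zeros in $\mathbb C_+^0$ across the imaginary axis. Zeros are counted with multiplicity.

$|\Omega|$ is the Lebesgue measure of $\Omega\subset\mathbb R$. Constants implied by $O(\cdot)$ are absolute.

## 2. Problem Formulation

### 2.1. The Plant and Compensators

We use the structured plant model of [P1], without the unstructured perturbation:

$$P(s,\alpha)=K_pP_1(s)\frac{\prod_i(s+z^i)}{\prod_i(s+p^i)},\qquad \alpha=(K_p,z,p)\in A. \tag{2.1}$$

The plant is proper and $P_1$ is a known real rational function. The gain ranges over a compact positive interval. The uncertain poles and zeros range independently over compact intervals (rectangles, for conjugate pairs) which do not meet the imaginary axis. Let $n_P$ be the largest order of $P(\cdot,\alpha)$, and fix a nominal $\alpha^0\in A$.

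Given proper compensators $C$ and $F$, put $L(s,\alpha)=P(s,\alpha)C(s)$ and $T(L)=L/(1+L)$. The closed loop transfer function is $H(s,\alpha)=F(s)T(L(s,\alpha))$. Let $y(t,\alpha)$ be the zero state response to a bounded input with transform $R\in\mathcal S$, such as a step.

For $\omega>0$, let $\Pi(\omega)\subset\mathbb C$ be the majorizing rectangle of [P1]: the set of points whose magnitude and phase lie between the extreme magnitudes and phases of $L(j\omega,\alpha)$, $\alpha\in A$. We ignore the finitely many frequencies at which a known factor has a pole or zero.

**Assumption 2.1.** $F$ is stable, $C$ stabilizes $P(\cdot,\alpha)$ for every $\alpha\in A$, and there is a $\Gamma<\infty$ such that

$$\gamma(L)\triangleq\frac{\sqrt{1+|L|^2}}{|1+L|}\le\Gamma\qquad\forall\,L\in\Pi(\omega),\ \forall\,\omega>0. \tag{2.2}$$

Since $\gamma^2=|T|^2+|1-T|^2$, (2.2) combines majorized robustness and noise rejection constraints of the kind used in [P1].

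### 2.2. Time Domain Constraints

The requirement to be majorized is

$$\underline\ell(t)\le y(t,\alpha)\le\bar\ell(t)\qquad\forall\,\alpha\in A,\ \forall\,t>0. \tag{2.3}$$

The nominal response can be simulated, so the task is to bound the deviation from it. We judge such a bound by comparing its supremum over $t$ with

$$\rho\triangleq\sup_{\alpha\in A}\|y(\cdot,\alpha)-y(\cdot,\alpha^0)\|. \tag{2.4}$$

Let $n$ be an integer such that

$$n\ge2(n_P+\deg C)+\deg F+\deg R. \tag{2.5}$$

Then the transform $[H(s,\alpha)-H(s,\alpha^0)]R(s)$ of each deviation is in $\mathcal S_n$. On the imaginary axis its magnitude is at most the even function defined by

$$b_\Pi(\omega)\triangleq|F(j\omega)R(j\omega)|\max_{L\in\Pi(\omega)}|T(L)-T(L(j\omega,\alpha^0))|,\qquad\omega>0. \tag{2.6}$$

This is a maximization in two variables, whatever the dimension of $A$.

**Remark.** The conservatism of the Fourier majorization [P1, (3.50)] cannot be bounded in terms of the order. Take $P=K_p\in[1,3]$, $C=1$, $F=1/(s+1)+\Lambda/(s+\Lambda)$, and replace the step by a square wave of period $2\pi/\omega_0\ge1$. At a quarter period, the $k$th harmonic, $k$ odd, adds $\mathrm{Re}\,F(jk\omega_0)/(2\pi k)>0$ to the distance between the upper and lower bounds. If the harmonics up to frequency $\Lambda$ are retained, this distance tends to infinity with $\Lambda$. The true step responses differ by at most $1/2$.

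## 3. Majorization of Time Domain Constraints

### 3.1. The Majorizing Function

We call a measurable even function $b:\mathbb R\to[0,\infty]$ a *bound* if $\int\ln^+b(\nu)\,(1+\nu^2)^{-1}d\nu<\infty$. By (2.2), $b_\Pi\le2\Gamma|FR|$ is a bound. For $G\in\mathcal S$ we write $|G|$ for the bound $\omega\mapsto|G(j\omega)|$. For $\sigma,t>0$, let

$$b_\sigma(\omega)\triangleq\exp\Big\{\frac1\pi\int_{-\infty}^\infty\frac{\sigma\ln b(\nu)}{\sigma^2+(\omega-\nu)^2}\,d\nu\Big\}, \tag{3.1}$$

$$\Psi_n(b,t)\triangleq\frac e\pi\sup_{|\Omega|\le4n/t}\int_\Omega b_{1/t}(\omega)\,d\omega,\qquad\Psi_n(b)\triangleq\sup_{t>0}\Psi_n(b,t). \tag{3.2}$$

Thus one smooths the Bode plot over a bandwidth $1/t$ and integrates over the worst set of frequencies of measure $4n/t$. By decreasing rearrangement,

$$\Psi_n(b,t)=\frac e\pi\int_0^\infty\min\big\{|\{b_{1/t}>\lambda\}|,\ 4n/t\big\}\,d\lambda. \tag{3.3}$$

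The function $\Psi_n$ is monotone and positively homogeneous in $b$. Poisson's formula, applied to each linear factor of $G_o$, gives

$$|G|_\sigma(\omega)=|G_o(\sigma+j\omega)|\ge|G(\sigma+j\omega)|\qquad\forall\,G\in\mathcal S. \tag{3.4}$$

Replacing $g(\tau)$ by $g(t\tau)$ preserves the peak, the order and the number of zeros in $\mathbb C_+^0$. By (3.4), the value of $\Psi_n$ at time $1$ for the new function is $\Psi_n(|G|,t)$. We refer to this as *scaling*.

**Theorem 3.1.** Let $b$ be a bound, and let $V\in\mathcal S_n$ satisfy $|V|\le b$ almost everywhere. Then $|v(t)|\le\Psi_n(b,t)$ for all $t>0$.

**Proof:** Put $\sigma=1/t$ and $f(\omega)=\mathrm{Re}\,V(\sigma+j\omega)$. By (3.4), $|f|\le b_\sigma$. The function $f$ is even and rational, has degree at most $2n$ and vanishes at infinity. Hence it is integrable. Since $2f$ is the Fourier transform of $v(|\tau|)e^{-\sigma|\tau|}$,

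$$v(t)=\frac e\pi\int_{-\infty}^\infty f(\omega)\cos\omega t\,d\omega=\frac e\pi\int_0^\infty\Big[\int_{\{f>\lambda\}}\cos\omega t\,d\omega-\int_{\{f<-\lambda\}}\cos\omega t\,d\omega\Big]d\lambda .$$

For $\lambda>0$, each of the equations $f=\pm\lambda$ has at most $2n$ solutions. Thus each of the two sets is, apart from finitely many points, a union of at most $n$ bounded intervals. An interval contributes at most $2/t$ in absolute value, so the bracket is bounded by $4n/t$. It is also bounded by $|\{b_\sigma>\lambda\}|$. The result follows from (3.3). ¤

Consequently, under Assumption 2.1, (2.3) is majorized by

$$\underline\ell(t)+\Psi_n(b_\Pi,t)\le y(t,\alpha^0)\le\bar\ell(t)-\Psi_n(b_\Pi,t)\qquad\forall\,t>0. \tag{3.5}$$

### 3.2. Optimality for a Given Bound

The best peak estimate which can be deduced from $b$ and $n$ is

$$\Phi_n(b)\triangleq\sup\{\|v\|\mid V\in\mathcal S_n,\ |V|\le b\}. \tag{3.6}$$

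The next result, proved in Appendix 1, shows that (3.2) evaluates it up to an absolute constant for each rational bound of moderate order.

**Theorem 3.2.** If $n\ge8$ and $W\in\mathcal S$ has order at most $n/2$, then

$$\Phi_n(|W|)\le\Psi_n(|W|)\le800\,\Phi_n(|W|). \tag{3.7}$$

If $W$ is stable, this remains true when (3.6) is restricted to stable $V$.

## 4. Conservatism of the Majorizing Function

### 4.1. A Comparison Inequality

**Theorem 4.1.** Suppose that $G\in\mathcal S$ has at most $q$ zeros in $\mathbb C_+^0$. Then, for every $n\ge1$,

$$\Psi_n(|G|)\le23\sqrt{n+q\log_24n}\;\|g\|. \tag{4.1}$$

In particular, the right hand side bounds $\|v\|$ for every $V\in\mathcal S_n$ with $|V|\le|G|$.

**Proof:** We may assume that $\|g\|=1$ and, by scaling, that $t=1$. Put $f(\omega)=|G_o(1+j\omega)|$. Let $a_i+j\beta_i$ be the zeros of $G$ in $\mathbb C_+^0$, and let

$$D(\omega)\triangleq\sum_i\frac{1+a_i}{(1+a_i)^2+(\omega-\beta_i)^2}.$$

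Then $0\le D\le q$ and $\int D\,d\omega\le\pi q$.

(i) For $0<\sigma\le1/4$, let $G_\sigma\in\mathcal S$ be obtained from $G$ by reflecting the zeros with $a_i>\sigma$ across the line $\mathrm{Re}\,s=\sigma$. On this line $|G_\sigma|=|G|$. By Parseval's identity, the square integral of a member of $\mathcal S$ along a vertical line in $\mathbb C_+^0$ decreases as the line moves to the right. Hence

$$\int|G_\sigma(1+j\omega)|^2d\omega\le\int|G(\sigma+j\omega)|^2d\omega=2\pi\int_0^\infty g(\tau)^2e^{-2\sigma\tau}d\tau\le\frac\pi\sigma. \tag{4.2}$$

(ii) The $i$th zero contributes to $f(\omega)^2/|G_\sigma(1+j\omega)|^2$ the factor $(c^2+x^2)/(c'^2+x^2)$, where

$$c=1+a_i,\qquad c'=c-2\min\{a_i,\sigma\}\ge c/2,\qquad x=\omega-\beta_i.$$

For $c'\le\lambda\le c$ we have $\lambda/(\lambda^2+x^2)\le(c/\lambda)\,c/(c^2+x^2)\le2c/(c^2+x^2)$. Therefore

$$\ln\frac{c^2+x^2}{c'^2+x^2}=\int_{c'}^c\frac{2\lambda\,d\lambda}{\lambda^2+x^2}\le\frac{8\sigma c}{c^2+x^2}.$$

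Summing over $i$, we obtain $f(\omega)^2\le e^{8\sigma D(\omega)}|G_\sigma(1+j\omega)|^2$. With $\sigma=1/(8\delta)$, (4.2) now yields

$$\int_{\{D\le\delta\}}f^2\,d\omega\le8\pi e\,\delta\qquad\forall\,\delta\ge1. \tag{4.3}$$

(iii) Let $|\Omega|\le4n$. Put $K=\lceil\log_2n\rceil$ and $\delta_k=2^k(1+q/n)$, so that $\delta_K\ge q$. Partition $\Omega$ into

$$\Omega_0=\Omega\cap\{D\le\delta_0\},\qquad\Omega_k=\Omega\cap\{\delta_{k-1}<D\le\delta_k\},\quad k=1,\dots,K.$$

Then $\delta_0|\Omega_0|\le4(n+q)$ and $\sum_{k\ge1}\delta_k|\Omega_k|\le2\int D\,d\omega\le2\pi q$. By (4.3) and the Cauchy-Schwarz inequality,

$$\int_\Omega f\,d\omega\le\sum_{k=0}^K\sqrt{8\pi e\,\delta_k|\Omega_k|}\le\sqrt{8\pi e}\,\big(2\sqrt{n+q}+\sqrt{2\pi qK}\big)\le\sqrt{8\pi e(4+2\pi)}\,\sqrt{n+q(K+1)}.$$

Since $K+1\le\log_24n$ and $(e/\pi)\sqrt{8\pi e(4+2\pi)}<23$, (4.1) follows. The last assertion is a consequence of Theorem 3.1. ¤

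### 4.2. Application to the Uncertain Plant

The bound $b_\Pi$ is an envelope of many frequency responses. Under the following assumption it is controlled by a single one.

**Assumption 4.1.** The uncertain poles and zeros are real and lie in the open left half plane. For every $\omega>0$, the phase interval of $\Pi(\omega)$ has length at most $\pi$.

The known factor $P_1$, the gain interval and the number of uncertain parameters are not further restricted.

**Theorem 4.2.** Under Assumptions 2.1 and 4.1, with $n$ as in (2.5),

$$\rho\le\Psi_n(b_\Pi)\le368\,\Gamma^2\sqrt{n\log_28n}\;\rho. \tag{4.4}$$

**Proof:** The first inequality follows from Theorem 3.1.

For the second, let $\alpha^+$ have $K_p$ and all $z^i$ at their upper limits and all $p^i$ at their lower limits. Let $\alpha^-$ be the opposite vertex of $A$. For $z,\omega>0$, the magnitude of $j\omega+z$ increases with $z$ and its phase decreases. Hence $L^\pm=L(j\omega,\alpha^\pm)$ are opposite corners of $\Pi(\omega)$ at *every* frequency, as observed in [P1, (A2.13)].

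Consider the chordal metric

$$\chi(L,L')=\frac{|L-L'|}{\sqrt{(1+|L|^2)(1+|L'|^2)}},$$

and put $d=\chi(L^+,L^-)$. For fixed magnitudes, $\chi$ increases with the phase difference on $[0,\pi]$. For equal phases it is $|\sin(\tan^{-1}|L|-\tan^{-1}|L'|)|$. Thus two points of $\Pi(\omega)$ with equal phases are at distance at most $d$. By the triangle inequality, the two ends of the inner arc of $\Pi(\omega)$ are at distance at most $2d$, and hence so are any two points of that arc. Passing through the inner arc, we see that $\Pi(\omega)$ has diameter at most $4d$.

Now $|T(L)-T(L')|=\gamma(L)\gamma(L')\chi(L,L')$, and $1/\sqrt2\le\gamma\le\Gamma$ on $\Pi(\omega)$. Therefore

$$|T(L)-T(L')|\le4\Gamma^2d\le8\Gamma^2|T(L^+)-T(L^-)|\qquad\forall\,L,L'\in\Pi(\omega).$$

It follows that $b_\Pi\le8\Gamma^2|G|$, where $G=[H(\cdot,\alpha^+)-H(\cdot,\alpha^-)]R\in\mathcal S_n$ and $\|g\|\le2\rho$. If $G=0$ there is nothing more to prove. Otherwise we apply Theorem 4.1 with $q=n$. ¤

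## 5. Limits of Frequency Domain Majorization

### 5.1. A Pulse and Its Dispersion

We construct a pulse to whose peak each of $K$ octaves contributes equally, and an all-pass filter which moves the octaves to different times and spreads each one out. For integers $K\ge1$ and $m\ge K^2$, put $N=2^K$, $M=N^2$ and

$$W(s)=\frac{Ns}{(s+1)^2(s+N)},\qquad Z(s)=\frac{2M-s}{2M+s},\qquad B(s)=\prod_{k=0}^K\Big(\frac{2^k-s}{2^k+s}\Big)^m, \tag{5.1a}$$

$$Q=\sum_{i=1}^M\frac{Z^{-i}-Z^i}{6i},\qquad U=WZ^MQ. \tag{5.1b}$$

The function $Z^MQ$ is a Fejér polynomial of degree $2M$ in $Z$. Hence $U$ is stable and has order at most $2M+3$. The following estimates are proved in Appendix 2.

**Proposition 5.1.**

(a) $Q(j\omega)$ is purely imaginary and $|Q(j\omega)|\le1$.

(b) $u(1)=\frac16\ln N+O(1)$.

(c) The inverse transforms of $WZ^MB$, $UB$ and $UB^2$ have peaks $O(m^{-1/2})$.

### 5.2. Sharpness of the Comparison Inequality

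**Theorem 5.2.** There exist $c>0$ and $n_0$ such that for all $n\ge n_0$ and $q\ge0$ there are nonzero stable $V\in\mathcal S_n$ and $G\in\mathcal S$, with $G$ having at most $q$ zeros in $\mathbb C_+^0$, for which $|V|\le|G|$ and

$$\|v\|\ge c\sqrt{n+q\log_24n}\;\|g\|. \tag{5.2}$$

For $q=n$ one can have, in addition, $G\in\mathcal S_n$ and $|V|=|G|$.

**Proof:** Suppose that $q\ge n/\ln n$. Take $K=\lfloor\frac14\log_2n\rfloor$ and $m=\lfloor q/(2K+2)\rfloor$. Then $M\le\sqrt n$, and $m\ge K^2$ for large $n$. Let $V=U$ and $G=UB$, so that $|V|=|G|$. For large $n$, $V\in\mathcal S_n$ and $G$ has order at most $2\sqrt n+3+q/2\le q$. By Proposition 5.1, $\|v\|/\|g\|$ is at least a constant multiple of $K\sqrt m$, and hence of $\sqrt{q\ln n}$. Since $q\ln n\ge n$, this gives (5.2).

If $q<n/\ln n$, it suffices to attain a ratio of order $\sqrt n$ with no zeros in $\mathbb C_+^0$. This is done in Appendix 3. ¤

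### 5.3. Exact Templates

The majorant (3.5) enlarges the templates $\{P(j\omega,\alpha)\mid\alpha\in A\}$ and discards the phase of the deviation. We now show that neither step affects the worst case order of the loss.

**Definition 5.1.** A proper real rational plant $\tilde P$ is *consistent* with the design if its order is at most $n_P$, it is stabilized by $C$, and $\tilde P(j\omega)\in\{P(j\omega,\alpha)\mid\alpha\in A\}$ for every $\omega$. We denote by $\tilde\rho$ the supremum of $\|\tilde y-y(\cdot,\alpha^0)\|$ over the closed loop responses $\tilde y$ of consistent plants.

Consider any specification of the form $H(j\omega)\in\mathcal M(\omega)$ for all $\omega$, with arbitrary sets $\mathcal M(\omega)\subset\mathbb C$. If all plants of the family meet it, then so do all consistent plants. Hence such a specification, even together with stability and the plant order, cannot imply a tolerance smaller than $\tilde\rho$. On the other hand, Theorem 3.1 gives $\tilde\rho\le\Psi_n(b_\Pi)$.

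**Theorem 5.3.** There exist $c>0$ and $n_0$ such that for every $n\ge n_0$ there is a design with step input, satisfying (2.5) and Assumptions 2.1 and 4.1 with $\Gamma=2$, for which

$$\tilde\rho\ge c\sqrt{n\ln n}\;\rho>0. \tag{5.3}$$

The plant is stable, its poles are real, only its gain is uncertain, and both compensators are constant.

**Proof:** In (5.1), take $K=\lfloor\frac14\log_2n\rfloor$ and $m=\lfloor n/(8K+8)\rfloor$. Put

$$G=WZ^MB,\qquad\xi=\tfrac14Q\,(B^{-1}-B),\qquad V=G\xi=\tfrac14U(1-B^2).$$

Both $G$ and $V$ are stable, with real poles. By Proposition 5.1(b,c), $\|g\|=O(m^{-1/2})$ and $v(1)=\frac1{24}\ln N+O(1)$. Hence $\|v\|\ge2c\sqrt{n\ln n}\,\|g\|$ for some $c>0$ and all large $n$. On the imaginary axis, $Q$ and $B^{-1}-B$ are purely imaginary, so $\xi(j\omega)$ is real and lies in $[-\frac12,\frac12]$.

For $0<\varepsilon\le1/3$, let $K_p\in[1,3]$, with nominal value $2$, and define

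$$P(s,K_p)=K_p\,s\,(G+\varepsilon V),\qquad\tilde P(s)=s\,(2G+V),\qquad C=\varepsilon,\qquad F=1/\varepsilon.$$

These plants are stable and strictly proper. At each frequency, $\tilde P(j\omega)=P(j\omega,K_p)$ for

$$K_p=\frac{2+\xi(j\omega)}{1+\varepsilon\xi(j\omega)}\in[1,3].$$

For all but finitely many $\varepsilon$, the denominator of $P$ is the least common denominator of $G$ and $V$. Then, for large $n$,

$$\deg\tilde P\le n_P\le2M+3+2m(K+1)\le n/3,$$

and (2.5) holds. The rectangles $\Pi(\omega)$ are radial segments, so Assumption 4.1 holds.

Now fix $n$ and let $\varepsilon\to0$. The impulse responses of the loop gains tend to zero in $L_1$, uniformly in $K_p$. Hence, for small $\varepsilon$, all the loops are stable, (2.2) holds with $\Gamma=2$, and $\tilde P$ is consistent. By the Neumann series, the closed loop impulse responses converge in $L_1$ to those of $K_psG$ and $s(2G+V)$. Therefore $y(t,K_p)\to K_pg(t)$ and $\tilde y(t)\to2g(t)+v(t)$, uniformly in $t$ and $K_p$. Thus $\rho\to\|g\|>0$ and $\|\tilde y-y(\cdot,2)\|\to\|v\|$, and (5.3) holds for small $\varepsilon$. ¤

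## 6. Conclusion

Time domain constraints can be majorized with the same two-dimensional maximizations that [P1] uses in the frequency domain. Under Assumptions 2.1 and 4.1, with $\Gamma$ fixed, the peak deviation is overestimated by a factor $O(\sqrt{n\log n})$. Theorem 5.3 shows that tighter templates, phase bounds and knowledge of the plant order cannot lower this worst case rate. A better method must use the relation between different frequencies which comes from their sharing one parameter vector.

These conclusions concern the largest deviation over time, and do not assert that (3.5) is tight at each instant. Unstructured perturbations are not treated. With uncertain complex poles or zeros, (3.5) remains valid, but we have not bounded its conservatism. The constants in (3.7), (4.1) and (4.4) have not been optimized, and none of them enters the majorant itself.

## References

B1: Borwein, P., and Erdélyi, T., "Nikolskii-Type Inequalities for Shift Invariant Function Spaces," Proc. Amer. Math. Soc., Vol. 134, 2006.

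B2: Boyd, S., and Doyle, J., "Comparison of Peak and RMS Gains for Discrete-Time Systems," Systems and Control Letters, Vol. 9, 1987.

H1: Horowitz, I. M., and Sidi, M., "Synthesis of Feedback Systems with Large Plant Ignorance for Prescribed Time Domain Tolerances," Int. J. Contr., Vol. 16, 1972.

K1: Krishnan, K. R., and Cruickshanks, A., "Frequency-Domain Design of Feedback Systems for Specified Insensitivity of Time Domain Response to Parameter Variations," Int. J. Contr., Vol. 25, 1977.

L1: LeVeque, R. J., and Trefethen, L. N., "On the Resolvent Condition in the Kreiss Matrix Theorem," BIT, Vol. 24, 1984.

N1: Nikolski, N., "Condition Numbers of Large Matrices and Analytic Capacities," St. Petersburg Math. J., Vol. 17, 2006.

P1: Polak, E., and Stimler, D. M., "Optimization-Based Design of SISO Control Systems with Uncertain Plant: Problem Formulation," Memo No. UCB/ERL M83/16, University of California, Berkeley, 1983.

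P2: Pritchard, C. J., and Wigdorowitz, B., "Improved Method of Determining Time-Domain Transient Performance Bounds from Frequency Response Uncertainty Regions," Int. J. Contr., Vol. 66, 1997.

R1: Rudin, W., "Some Theorems on Fourier Coefficients," Proc. Amer. Math. Soc., Vol. 10, 1959.

S1: Spijker, M. N., "On a Conjecture by LeVeque and Trefethen Related to the Kreiss Matrix Theorem," BIT, Vol. 31, 1991.

S2: Stein, E. M., *Harmonic Analysis*, Princeton University Press, 1993.

S3: Szehr, O., and Zarouf, R., "A Constructive Approach to Schäffer's Conjecture," arXiv:1705.10704, 2017.

T1: Technau, M., "Shapiro's Problem on Polynomials with Large Partial Sums of Coefficients," arXiv:2603.24405, 2026.

Z1: Zhou, K., Doyle, J. C., and Glover, K., *Robust and Optimal Control*, Prentice Hall, 1996.

## Appendix 1: Proof of Theorem 3.2

The first inequality is Theorem 3.1. For the second, we may assume that $W=W_o\ne0$, that $\Phi\triangleq\Phi_n(|W|)<\infty$ and, by scaling, that $t=1$. Put $k=\lfloor n/8\rfloor$, so that $n\le16k$.

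Fix $\theta\in[0,2\pi)$. For $l\in\mathbb Z$, let $s_l=1+j(\theta+2\pi l)$ and $w_l=W(s_l)$. The $w_l$ are nonzero and tend to zero. Let $I$ be a set of $k$ indices at which $|w_l|$ is largest, and put

$$\Sigma(\theta)=\sum_{i\in I}|w_i|,\qquad\Delta(s)=\sum_{i\in I}\frac{\bar w_i/|w_i|}{(s+\bar s_i)^2},\qquad X=W\Delta.$$

(i) The frequencies $\theta+2\pi i$ are $2\pi$ apart. Treating the one nearest to $\omega$ separately, we get

$$|\Delta(j\omega)|\le1+2\sum_{r\ge1}\frac1{\pi^2(2r-1)^2}=\frac54.$$

Let $\Delta^\#(s)=\overline{\Delta(\bar s)}$. The functions $\Delta_1=(\Delta+\Delta^\#)/2$ and $\Delta_2=(\Delta-\Delta^\#)/(2j)$ are real and stable, have order at most $4k\le n/2$, and obey the same bound. Hence $\frac45W\Delta_1$ and $\frac45W\Delta_2$ are admissible in (3.6), and they are stable if $W$ is. Since $X=W\Delta_1+jW\Delta_2$,

$$\|x\|\le\tfrac54\sqrt2\,\Phi. \tag{A1.1}$$

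(ii) The function $X$ has relative degree at least three. Thus $x(\tau)e^{-(1+j\theta)\tau}$, extended by zero to $\tau<0$, is continuous and decays exponentially, and its Fourier transform decays at least cubically. The Poisson summation formula gives

$$\Big|\sum_{l\in\mathbb Z}X(s_l)\Big|=\Big|\sum_{r\ge1}x(r)e^{-(1+j\theta)r}\Big|\le\frac{\|x\|}{e-1}. \tag{A1.2}$$

On the other hand,

$$\sum_{l\in\mathbb Z}X(s_l)=\sum_{i\in I}\sum_{l\in\mathbb Z}\frac{w_l\,\bar w_i/|w_i|}{(2+2\pi j(l-i))^2}.$$

The terms with $l=i$ sum to $\Sigma(\theta)/4$. Since $\sum_{r\ne0}(2\pi r)^{-2}=1/12$, the terms with $l\in I$, $l\ne i$, have total modulus at most $\Sigma(\theta)/12$. The same holds for the terms with $l\notin I$, because for these $|w_l|\le|w_i|$. Hence the double sum has modulus at least $\Sigma(\theta)/12$. By (A1.1) and (A1.2),

$$\Sigma(\theta)\le\frac{15\sqrt2}{e-1}\,\Phi\le13\,\Phi\qquad\forall\,\theta.$$

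(iii) Let $|\Omega|\le4n$, and let $\nu(\theta)$ be the number of $l$ with $\theta+2\pi l\in\Omega$, so that $\int_0^{2\pi}\nu\,d\theta=|\Omega|$. Dividing these indices into groups of at most $k$, we obtain

$$\int_\Omega|W(1+j\omega)|\,d\omega\le\int_0^{2\pi}\Big(1+\frac{\nu(\theta)}k\Big)\Sigma(\theta)\,d\theta\le13(2\pi+64)\,\Phi.$$

Since $13(2\pi+64)e/\pi<800$, the proof is complete. ¤

## Appendix 2: Proof of Proposition 5.1

For $\omega>0$, let $w_*(\omega)=\min\{\omega,\,1/\omega,\,N/\omega^2\}$. From (5.1a),

$$|W(j\omega)|\le w_*(\omega),\qquad\omega\Big|\frac d{d\omega}W(j\omega)\Big|\le4w_*(\omega). \tag{A2.1}$$

**(a)** By symmetry it suffices to consider $\omega>0$. We have $Z(j\omega)=e^{-j\theta}$, where $\theta=2\tan^{-1}(\omega/2M)\in(0,\pi)$. Hence

$$Q(j\omega)=\frac j3S(\theta),\qquad S(\theta)\triangleq\sum_{i=1}^M\frac{\sin i\theta}i.$$

Every sum of consecutive powers of $e^{j\theta}$ has modulus at most $1/\sin(\theta/2)\le\pi/\theta$. The infinite sine series has sum $(\pi-\theta)/2$, so summation by parts gives

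$$\Big|S(\theta)-\frac{\pi-\theta}2\Big|\le\frac\pi{M\theta}. \tag{A2.2}$$

Using $|S|\le M\theta$ when $M\theta\le3$, and (A2.2) otherwise, we find that $|S|\le3$. This proves (a).

Moreover, $|S'(\theta)|\le\pi/\theta$, and $\omega\,d\theta/d\omega\le\theta$ by concavity. Therefore

$$\omega\Big|\frac d{d\omega}Q(j\omega)\Big|\le\frac\pi3. \tag{A2.3}$$

**(b)** By Fourier inversion,

$$u(1)=\frac1{3\pi}\,\mathrm{Re}\int_0^\infty jW(j\omega)\,S(\theta)\,e^{j(\omega-M\theta)}\,d\omega.$$

By (A2.1), the frequencies outside $[1,N]$ contribute $O(1)$. On $[1,N]$ we have

$$0\le\omega-M\theta\le\frac{\omega^3}{12M^2}\le\frac\omega{12N^2}.$$

Together with (5.1a) and (A2.2), this shows that each of $j\omega W(j\omega)$, $2S(\theta)/\pi$ and $e^{j(\omega-M\theta)}$ equals $1+O(1/\omega+\omega/N)$ on $[1,N]$. Hence

$$u(1)=\frac16\int_1^N\Big[1+O\Big(\frac1\omega+\frac\omega N\Big)\Big]\frac{d\omega}\omega+O(1)=\frac16\ln N+O(1).$$

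**(c)** Each of the three inverse transforms, at time $t$, has the form

$$\frac1\pi\mathrm{Re}\int_0^\infty h(\omega)e^{j\phi(\omega)}d\omega,\qquad\phi(\omega)=\omega t-2\sum_a\tan^{-1}\frac\omega a.$$

Here $h(\omega)$ is $W(j\omega)$ or $W(j\omega)Q(j\omega)$, and $a$ runs over the zeros of $Z^MB$ or $Z^MB^2$. By (a), (A2.1) and (A2.3), $|h|+\omega|h'|=O(w_*)$.

All the $a$ are positive, and each of $1,2,4,\dots,N$ occurs at least $m$ times. In the sum $\phi''(\omega)=\sum_a4a\omega/(a^2+\omega^2)^2$, keep only the terms with $a=1$ if $\omega\le1$, with one power of two in $[\omega/2,\omega]$ if $1\le\omega\le N$, and with $a=N$ if $\omega\ge N$. This gives

$$\phi''(\omega)\ge\begin{cases}m\omega,&0<\omega\le1,\\ m/(2\omega^2),&1\le\omega\le N,\\ mN/\omega^3,&\omega\ge N.\end{cases} \tag{A2.4}$$

We use van der Corput's lemma [S2, Ch. VIII, Sec. 1.2]: if $\phi$ is real and smooth and $|\phi^{(r)}|\ge\lambda>0$ on a compact interval $J$, where either $r=2$, or $r=1$ and $\phi'$ is monotone, then

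$$\Big|\int_Jhe^{j\phi}d\omega\Big|=O(\lambda^{-1/r})\Big(\sup_J|h|+\int_J|h'|\,d\omega\Big).$$

On $J_k=[2^k,2^{k+1}]$, $k\in\mathbb Z$, the last factor is $O(w_*(2^k))$. With $r=2$, the integral over $J_k$ is therefore

- $O(2^{k/2}m^{-1/2})$ for $k<0$,
- $O(m^{-1/2})$ for $0\le k<K$,
- $O(2^{(K-k)/2}m^{-1/2})$ for $k\ge K$.

The first and last ranges sum to $O(m^{-1/2})$.

For the middle range, let $\omega_*$ minimize $|\phi'|$ on $[1,N]$. Since $\phi'$ is increasing, (A2.4) gives

$$|\phi'(\omega)|\ge|\phi'(\omega)-\phi'(\omega_*)|\ge\frac m2\Big|\frac1\omega-\frac1{\omega_*}\Big|\qquad\forall\,\omega\in[1,N].$$

Outside $(\omega_*/2,2\omega_*)$ this is at least $m/(4\omega)$. At most three of the $J_k$ meet that interval, and for these we use the estimate above. For each of the others, the case $r=1$ gives $O(1/m)$. The total is $O(m^{-1/2}+K/m)$, uniformly in $t$. Since $m\ge K^2$, (c) follows. ¤

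## Appendix 3: A Minimum Phase Example

We complete the proof of Theorem 5.2. Let $m=\lfloor(n-2)/8\rfloor\ge1$. By the Rudin-Shapiro construction [R1], there are signs $\epsilon_1,\dots,\epsilon_m$ such that

$$\Big|\sum_{k=1}^m\epsilon_ke^{jkt}\Big|\le5\sqrt m\qquad\forall\,t\in\mathbb R.$$

Choose $c_k$ with $c_k^2=\epsilon_k(1+jk)$ and $\mathrm{Re}\,c_k>0$, and put

$$Y(s)=1+\mu\sum_{k=1}^m\Big(\frac{c_k}{s-jk}+\frac{\bar c_k}{s+jk}\Big),\qquad G_1(s)=\frac{Y(s)^2}{s+1}.$$

As $\mu\to0$, the $2m$ zeros of $Y$ are $jk-\mu c_k+o(\mu)$ and their conjugates. Fix $\mu>0$ so small that they all have negative real parts.

At each point $\pm jk$, $G_1$ has a double pole with leading coefficient $\mu^2\epsilon_k$. Hence $g_1(t)$ differs from $2\mu^2t\sum_k\epsilon_k\cos kt$ by a bounded function.

For $\eta>0$, let $G(s)=G_1(s+\eta)$. This function is stable, has no zeros in $\mathbb C_+^0$, and has order at most $4m+1\le n/2$. Since $g(t)=e^{-\eta t}g_1(t)$ and $te^{-\eta t}\le1/(e\eta)$, for all sufficiently small $\eta$ we have

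$$\|g\|\le4\mu^2\sqrt m/\eta.$$

For small $\eta$, the double poles also give $|G(\eta+j\omega)|\ge\mu^2/(6\eta^2)$ whenever $|\omega-k|\le\eta$ for some $k\in\{1,\dots,m\}$. These frequencies form a set of measure $2m\eta\le4n\eta$. Therefore, by (3.2) and (3.4),

$$\Psi_n(|G|,1/\eta)\ge\frac{e\,m\mu^2}{3\pi\eta}>\frac{\sqrt m}{16}\,\|g\|.$$

By Theorem 3.2 there is a stable $V\in\mathcal S_n$ with $|V|\le|G|$ and $\|v\|\ge\sqrt m\,\|g\|/12800$. This is the required ratio of order $\sqrt n$. ¤
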